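\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ln}{\mathcal{L}_n}
\newcommand{\LD}{\mathcal{L}_{\mathcal{D}}}
\newcommand{\Sr}{\mathcal{S}_\rho}
\newcommand{\bigO}{\mathcal{O}}

\title{From Path Length to Generalization Bounds via Coordinate Sampling:\\ A Short Proof and a Sharp Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \L{}ojasiewicz inequality limits how far gradient flow can travel. The main theorem of Liu, Yang, Hayou and Li (2022) converts this into a bound on the test error. We show that the theorem is false as printed, so its literal statement cannot be proved, and we give a short proof of a corrected version under the same hypotheses. Two corrections concern the center and the radius of the parameter region. The third is a factor $\sqrt{s}$, where $s$ is the size of the largest block of interacting variables in the model. For $s\le2$, which includes linear regression, kernel regression and two-layer networks, our numerical constants match or improve the original ones. Counterexamples show that each correction is needed and that the order $\sqrt{s}$ is optimal.
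\end{abstract}

\section{Introduction}

A learning algorithm sees only the empirical loss, but its output is judged by the population loss. One way to relate the two is to show that training cannot move far, and that models near the initialization cannot overfit. This raises the question: \textit{how large can the test error be at the end of a short optimization path?}

\citet{liu2022} addressed it for gradient flow under a uniform \L{}ojasiewicz gradient inequality (Uniform-LGI). Their Theorem 2.2 bounds the distance traveled, and their main result, Theorem 2.3, bounds the test error. Its proof uses six lemmas, among them a shifted Ledoux--Talagrand inequality established by a four-case analysis. That scalar inequality is then applied to each variable of the model in turn (their Lemma D.4). This step is invalid, because the function being contracted depends on the other parameters, over which the supremum is also taken. We know of no later proof or correction.

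\textbf{Contributions.}
\begin{itemize}
\item We prove a corrected generalization theorem for the entire model class of \citet{liu2022} (Theorem \ref{gen}). The complexity estimate amounts to replacing each block of the model by one randomly sampled linear coordinate and completing a square. The only result quoted is the textbook Rademacher bound.
\item We show that the departures from the printed statement are needed (Examples \ref{center} and \ref{radius}, Proposition \ref{lower}). The counterexamples are actual gradient flows, and they satisfy the hypotheses for every sample.
\item We recover the original form of the bound, with the corrected center and radius and a smaller last term, for all three models to which it was applied (Section \ref{applications}).
\end{itemize}

\section{Main Results}

Section \ref{setup} fixes the setting, Section \ref{original} examines the printed bound, and Section \ref{results} states the theorems that we prove.

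\subsection{Setup and Notations}\label{setup}

Let $(x_i,y_i)_{i=1}^n$ be an i.i.d.\ sample from a distribution $\mathcal D$ on $\{x\in\R^d:\|x\|\le1\}\times[-1,1]$. Norms are Euclidean and $[n]=\{1,\dots,n\}$. For a loss $\ell\ge0$, put
\[
\Ln(w)=\frac1n\sum_{i=1}^n\ell(f(w,x_i),y_i),\qquad \LD(w)=\E\,\ell(f(w,x),y).
\]
The model is
\[
f(w,x)=\Psi(\alpha_1^\top x,\dots,\alpha_p^\top x,\beta_1,\dots,\beta_q),
\]
with $\Psi$ differentiable almost everywhere. Set $D=p+q$ and write $w=(w_1,\dots,w_D)$ for the list $(\alpha_1,\dots,\beta_q)$. The $j$-th argument of $\Psi$ is then $\langle w_j,x^{[j]}\rangle$, where $x^{[j]}=x$ for $j\le p$ and $x^{[j]}=1$ for $j>p$.

Training follows $\dot w^{(t)}=-\nabla\Ln(w^{(t)})$ from a fixed $w^{(0)}$. As in \citet{liu2022}, it is understood that $\Ln$ is continuous, that the flow exists for all $t\ge0$, and that the chain rule holds along it.

\begin{definition}[Uniform-LGI]
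The path satisfies the Uniform-LGI with $c>0$ and $\theta\in[1/2,1)$ if
\[
\|\nabla\Ln(w^{(t)})\|\ge c\,\mathcal E(t)^\theta\quad\text{for all }t\ge0,\qquad\text{where }\ \mathcal E(t)=\Ln(w^{(t)})-\inf_{t'\ge0}\Ln(w^{(t')}).
\]
\end{definition}

\begin{assumption}\label{hyp}
The numbers $c,\theta,M_\delta,\bar M_\delta$, $\delta\in(0,1]$ and $\varepsilon\in[0,1]$ are nonrandom, and $\bar M_\delta\le\varepsilon M_\delta$. With probability at least $1-\delta/2$, the path satisfies the Uniform-LGI with $c,\theta$, and
\[
\Ln(w^{(0)})\le M_\delta,\qquad \lim_{t\to\infty}\Ln(w^{(t)})\le\bar M_\delta .
\]
\end{assumption}

This is the original hypothesis, except that the Uniform-LGI may also fail on the exceptional event. The condition $\bar M_\delta\le\varepsilon M_\delta$ is implicit there, since otherwise the radius $r_0$ below is undefined. We write $w_\varepsilon$ for any point of the path, its limit included, with $\Ln(w_\varepsilon)=\varepsilon\Ln(w^{(0)})$.

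\textbf{Notations.} For $\rho\in[0,\infty)^D$, which is the pair $(a,b)$ of \citet{liu2022}, define the box
\[
\Sr=\{w:\|w_j-w_j^{(0)}\|\le\rho_j\text{ for all }j\in[D]\}.
\]
The following constants refer to the arguments reached when $w\in\Sr$, $\|x\|\le1$ and $|y|\le1$. The supremum of the loss is $M_\rho$, and its Lipschitz constant in the first argument is $L_\ell(\Sr)$. The $j$-th entry of $L_\Psi(\Sr)\in\R^D$ is the Lipschitz constant of $\Psi$ in its $j$-th variable. A bound with an infinite constant is read as vacuous. Finally, for $0\le Q\le\varepsilon P$, let
\[
R(P,Q)=\frac{(P-Q)^{1-\theta}-(\varepsilon P-Q)^{1-\theta}}{c(1-\theta)}.
\]

\subsection{Investigation of the Original Bound}\label{original}

Theorem 2.3 of \citet{liu2022} asserts that, with probability at least $1-\delta$,
\begin{equation}\label{claim}
\LD(w_\varepsilon)\le\varepsilon\Ln(w^{(0)})+\sup_{\|\rho\|^2\le2r_0^2}\left[\frac{2\sqrt2\,r_0L_\ell(\Sr)\|L_\Psi(\Sr)\|}{\sqrt n}+3M_\rho\sqrt{\frac{3D+\log(4/\delta)}{2n}}\right].
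\end{equation}
Here $r_0=R(M_\delta,\bar M_\delta)$, and the boxes are centered at the origin instead of $w^{(0)}$. Both choices already fail for the linear model $f(w,x)=w^\top x$. In the next two examples, $\theta=1/2$ and $\delta=1/4$.

\begin{example}[The center]\label{center}
Let $n=d=1$, let $x$ be uniform on $\{0,1\}$, and take $y=0$ and $\ell(u,y)=(u-y)^2$. The hypotheses hold with $c=2$, $M_\delta=(w^{(0)})^2$, $\bar M_\delta=0$ and $\varepsilon=1$. Then $r_0=0$, and the only origin-centered box is $\{0\}$. With probability $1/2$ we have $x_1=0$, and the right side of \eqref{claim} is an absolute constant. The left side is $(w^{(0)})^2/2$, which can be arbitrarily large.
\end{example}

\begin{example}[The radius]\label{radius}
Let $w^{(0)}=0$, let $x$ be uniform on the standard basis of $\R^{2n}$, and take $y=1$ and $\ell(u,y)=K+\min\{(u-y)^2,4\}$ with $K=n^{1/4}$. If $e_g$ is sampled $N_g$ times, the $g$-th coordinate of $w^{(t)}$ is $1-e^{-2N_gt/n}$. So $\Ln$ decreases from $K+1$ to $K$, and the Uniform-LGI holds with $c=2/\sqrt n$. Choose $M_\delta=2(K+1)$, $\bar M_\delta=K$ and $\varepsilon=(K+\frac14)/(K+1)$. Then
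\[
r_0=\sqrt n\big(\sqrt{K+2}-\sqrt{K+1/2}\big)\le\sqrt{n/K},
\]
and the right side of \eqref{claim} is $K+\frac14+o(1)$. At least half of the basis is never sampled, so the left side is at least $K+\frac12$.
\end{example}

Example \ref{radius} works because $R(P,Q)$ need not increase with $P$. The maximum of $R$ over the pairs allowed by Assumption \ref{hyp} is (Lemma \ref{maxR})
\begin{equation}\label{r}
r=\max\{R(M_\delta,\bar M_\delta),\,R(\bar M_\delta/\varepsilon,\bar M_\delta)\},\qquad\text{with }0/0=0.
\end{equation}
In particular, $r=r_0$ when $\bar M_\delta=0$ and when $\varepsilon=\bar M_\delta/M_\delta$.

The third failure remains after the center and the radius are repaired.

\begin{proposition}\label{lower}
For every sufficiently large $m$ there is a problem with squared loss, $n=m^2$, $D=14m+2$ and locally Lipschitz $\Psi$ that has the following properties for $\varepsilon=1/10$.
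\begin{enumerate}
\item For every sample, $\Ln$ is smooth near the path, the Uniform-LGI holds with $c=2$ and $\theta=1/2$, and $\Ln$ decreases from $M_\delta=300$ to $\bar M_\delta=0$. Thus $r=r_0<12$.
\item On all boxes with $\|\rho\|^2\le2r^2$, centered at either $0$ or $w^{(0)}$, we have $M_\rho=\bigO(1)$, $L_\ell=\bigO(1)$ and $\|L_\Psi\|=\bigO(\sqrt m)$.
\item With probability at least $1-me^{-m/8}$, we have $\LD(w_\varepsilon)\ge33$.
\end{enumerate}
\end{proposition}

The construction is in Appendix \ref{proof lower}. For fixed $\delta$, the right side of \eqref{claim} is $30+\bigO(m^{-1/2})$ in this problem. Hence \eqref{claim} fails with probability tending to one.

\subsection{Optimization and Generalization Results}\label{results}

The optimization theorem needs no change. Appendix \ref{proof opt} recalls its classical proof.

\begin{theorem}[Optimization]\label{opt}
Under the Uniform-LGI, the path converges to a stationary point $w^{(\infty)}$, and
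\[
\|w^{(t)}-w^{(0)}\|\le\frac{\mathcal E(0)^{1-\theta}-\mathcal E(t)^{1-\theta}}{c(1-\theta)},\qquad0\le t\le\infty.
\]
If $\theta=1/2$, then $\mathcal E(t)\le e^{-c^2t}\mathcal E(0)$. If $\theta>1/2$, then
\[
\mathcal E(t)\le\big(1+c^2(2\theta-1)\mathcal E(0)^{2\theta-1}t\big)^{-1/(2\theta-1)}\mathcal E(0).
\]
\end{theorem}

Say that $\Psi$ has \emph{order} $s$ if $[D]$ can be partitioned into blocks $B$ of size at most $s$ so that $\Psi(z)=\sum_B\Psi_B((z_j)_{j\in B})$. This excludes no model, since every $\Psi$ has order $D$.

\begin{theorem}[Generalization]\label{gen}
Let $\Psi$ have order $s$, let Assumption \ref{hyp} hold, and define $r$ by \eqref{r}. With probability at least $1-\delta$, every $w_\varepsilon$ satisfies
\begin{equation}\label{bound}
\LD(w_\varepsilon)\le\varepsilon\Ln(w^{(0)})+\sup_{\|\rho\|^2\le2r^2}\left[\frac{2\sqrt s\,rL_\ell(\Sr)\|L_\Psi(\Sr)\|}{\sqrt n}+M_\rho\sqrt{\frac{D\log4+\log(2/\delta)}{2n}}\right].
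\end{equation}
\end{theorem}

Appendix \ref{proof gen} contains the proof. A quadratic penalty takes the place of the constraint $\|w-w^{(0)}\|\le r$, so the blocks can be treated separately. Each block is then compared with a random linear function, whose penalized supremum is explicit.

For $s\le2$, every numerical constant in \eqref{bound} is at most its counterpart in \eqref{claim}. For general $s$, Proposition \ref{lower} with $s=D$ shows that $\sqrt s$ cannot be replaced by any $o(\sqrt s)$, even if the last term is multiplied by an arbitrary constant.

\begin{remark}\label{other loss}
The proof bounds $\LD-\Ln$ on the whole ball of radius $r$ around $w^{(0)}$. The loss used to evaluate this gap may therefore differ from the one used for training.
\end{remark}

\section{Applications}\label{applications}

We specialize to the three models considered by \citet{liu2022}, under Assumption \ref{hyp}. Let $\operatorname{gap}(w)$ be the population loss minus the empirical loss, for a $1$-Lipschitz evaluation loss with values in $[0,1]$ (Remark \ref{other loss}). Each bound holds with probability at least $1-\delta$.

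\subsection{Linear and Kernel Regression}

Here $\Psi$ is the identity, and $x$ is the input or its feature vector, of norm at most one. Thus $s=D=\|L_\Psi\|=1$, and
\[
\operatorname{gap}(w_\varepsilon)\le\frac{2r}{\sqrt n}+\sqrt{\frac{\log(8/\delta)}{2n}}.
\]

\textbf{Comparison.} The regression problems in \citet{liu2022} reach zero training loss, so $r=r_0$. The constants above are global, so the center is irrelevant. In this case \eqref{claim}, evaluated with these constants, follows without any correction.

\subsection{Two-layer Neural Networks}

Let $f(w,x)=\sum_{j=1}^mv_j\max\{0,u_j^\top x\}$. Each neuron is a block, so $s=2$ and $D=2m$. The two Lipschitz constants of neuron $j$ are bounded by the largest values of $|v_j|$ and $\|u_j\|$ on the box. Hence $\|L_\Psi(\Sr)\|\le\|w^{(0)}\|+\|\rho\|$, and
\[
\operatorname{gap}(w_\varepsilon)\le\frac{2\sqrt2\,r\,(\|w^{(0)}\|+\sqrt2\,r)}{\sqrt n}+\sqrt{\frac{2m\log4+\log(2/\delta)}{2n}}.
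\]

\textbf{Comparison.} The constant $2\sqrt2$ of \eqref{claim} is retained, and the first term acquires no factor of the width. The summand $\|w^{(0)}\|$ comes from centering the boxes at the initialization. It is absent from the estimate of $\|L_\Psi\|$ in \citet{liu2022}, and we do not claim their network bound without it.

\section{Related Works}

\textbf{Optimization.} Deducing finite length from a gradient inequality is \L{}ojasiewicz's argument; see \citet{bolte2007} and \citet{gupta2021}. We claim no novelty for Theorem \ref{opt}. The plan of combining it with Rademacher complexity is that of \citet{liu2022}.

\textbf{Generalization.} Lemma \ref{replace} is the replacement argument of \citet{meir2003}, as extended by \citet{maurer2016}, whose work is the closest to our proof. Maurer attaches a random multiplier to every coordinate and uses a Khintchine inequality. Applying his Rademacher version block by block on each box gives twice our complexity term, which misses the constant in \eqref{claim} when $s=2$. Sampling one coordinate, in the spirit of Maurey's empirical method, replaces the Khintchine inequality by an identity. Quadratic penalties are familiar from \citet{kakade2008} and \citet{liang2015}. The cover by boxes is due to \citet{neyshabur2019}; we prove the case we need directly. For two-layer networks, \citet{lei2026} obtain a logarithmic dependence on the width by a longer peeling argument.

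\textbf{Lower bounds.} Proposition \ref{lower} combines several known devices. The maximum over a code comes from \citet{feldman2016}. \citet{magen2023} use the initialization to reveal the identity of an input. \citet{sk2024} place one codeword in each of many columns to show that Maurer's bound is tight, up to logarithms, for worst-case empirical risk minimizers. Making a gradient method record its sample and then decode it appears in \citet{ssk2024}; see also \citet{burla2026}. Our adaptation handles gradient flow and coordinatewise Lipschitz constants, and enforces the Uniform-LGI for every sample.

\section{Conclusion}

The generalization theorem of \citet{liu2022} does not hold as printed. Once its center and radius are repaired, the stated inequality is valid for models of order at most two. For arbitrary models it holds with a factor $\sqrt s$, whose order is optimal. One short comparison with random linear functions proves both upper bounds.

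\appendix

\section{Proof of Theorem \ref{opt}}\label{proof opt}

\begin{proof}
The chain rule gives $-\mathcal E'=\|\nabla\Ln\|^2=\|\dot w\|^2$. If $\mathcal E$ reaches zero, the path is constant from then on. While $\mathcal E>0$, the Uniform-LGI gives
\[
\|\dot w\|\le-c^{-1}\mathcal E^{-\theta}\mathcal E',\qquad c^2\le-\mathcal E^{-2\theta}\mathcal E'.
\]
Integrating the second inequality gives the rates. Integrating the first gives the distance bound and shows that the path has finite length, so it converges. Since $\int_0^\infty\|\nabla\Ln\|^2\,dt=\mathcal E(0)$, the gradient tends to zero along a sequence of times going to infinity. The limit is therefore stationary, in the sense of limiting gradients if $\Ln$ is not $C^1$ there.
\end{proof}

\section{Proof of Theorem \ref{gen}}\label{proof gen}

Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. We use the standard Rademacher bound \citep[Theorem 3.3]{mohri2018}. For a class $\mathcal G$ of $[0,M]$-valued functions and i.i.d.\ points $Z_i$, with probability at least $1-\delta'$,
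\begin{equation}\label{textbook}
\sup_{g\in\mathcal G}\Big[\E g(Z_1)-\frac1n\sum_ig(Z_i)\Big]\le\frac2n\,\E_{Z,\sigma}\sup_{g\in\mathcal G}\sum_i\sigma_ig(Z_i)+M\sqrt{\frac{\log(1/\delta')}{2n}}.
\end{equation}
The first lemma justifies the radius.

\begin{lemma}\label{maxR}
If $0\le P\le M_\delta$ and $0\le Q\le\min\{\bar M_\delta,\varepsilon P\}$, then $R(P,Q)\le r$.
\end{lemma}

\begin{proof}
This is clear if $\bar M_\delta=0$, so let $\bar M_\delta>0$ and hence $\varepsilon>0$. By concavity of $t^{1-\theta}$, $R$ is nondecreasing in $Q$. If $P\le\bar M_\delta/\varepsilon$, then $R(P,Q)\le R(P,\varepsilon P)\le R(\bar M_\delta/\varepsilon,\bar M_\delta)$. Otherwise $R(P,Q)\le R(P,\bar M_\delta)$. The $P$-derivative of the latter has the sign of $\big(\frac{\varepsilon P-\bar M_\delta}{P-\bar M_\delta}\big)^\theta-\varepsilon$, which is nondecreasing in $P$. Its maximum on $[\bar M_\delta/\varepsilon,M_\delta]$ is therefore at an endpoint.
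\end{proof}

The second lemma replaces a signed function by a random function with larger mean increments.

\begin{lemma}\label{replace}
Let $A,h_1,\dots,h_n$ be bounded functions on a set $T$. Let $X_1,\dots,X_n$ be independent random bounded functions on $T$, each with finitely many outcomes and with the same law as its negative. If $|h_i(u)-h_i(v)|\le\E|X_i(u)-X_i(v)|$ for all $i,u,v$, then
\[
\E\sup_T\Big(A+\sum_i\sigma_ih_i\Big)\le\E\sup_T\Big(A+\sum_iX_i\Big).
\]
\end{lemma}

\begin{proof}
For $n=1$, symmetry in $u,v$ and symmetry of $X_1$ give
\begin{align*}
2\,\E\sup_T(A+\sigma_1h_1)&=\sup_{u,v}\big[A(u)+A(v)+|h_1(u)-h_1(v)|\big]\\
&\le\E\sup_{u,v}\big[A(u)+A(v)+|X_1(u)-X_1(v)|\big]=2\,\E\sup_T(A+X_1).
\end{align*}
For general $n$, take the $X_i$ independent of the signs. Replace the terms one at a time, conditioning on the others and absorbing them into $A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gen}]
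Write $\Delta=w-w^{(0)}$. Fix $\rho$, let $T=\Sr\cap\{\|\Delta\|\le r\}$, and put $L=L_\Psi(\Sr)$.

\emph{Step 1: the complexity of $T$.} Fix the sample and write $f=\sum_Bf_B$ according to the blocks. For a block $B$, choose indices $J_1,\dots,J_n$ uniformly from $B$, independently of each other and of the signs. Set
\[
X_i(w)=\sigma_i\,|B|\,L_{J_i}\big\langle\Delta_{J_i},x_i^{[J_i]}\big\rangle .
\]
Changing one variable at a time inside the box shows that, for $w,v\in T$,
\[
|f_B(w,x_i)-f_B(v,x_i)|\le\sum_{j\in B}L_j\big|\big\langle w_j-v_j,x_i^{[j]}\big\rangle\big|=\E|X_i(w)-X_i(v)|.
\]
Moreover, $X_i(w)=\langle\xi_{i,B},\Delta_B\rangle$, where $\Delta_B=(\Delta_j)_{j\in B}$ and $\xi_{1,B},\dots,\xi_{n,B}$ are independent symmetric vectors with $\E\|\xi_{i,B}\|^2\le s\sum_{j\in B}L_j^2$.

On $T$ we have $\sum_B\|\Delta_B\|^2\le r^2$. For any $\lambda>0$, Lemma \ref{replace} and completing the square therefore give
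\begin{align*}
\E\sup_T\sum_i\sigma_if(w,x_i)
&\le\lambda r^2+\sum_B\E\sup_T\Big[\sum_i\sigma_if_B(w,x_i)-\lambda\|\Delta_B\|^2\Big]\\
&\le\lambda r^2+\sum_B\E\sup_T\Big[\Big\langle\sum_i\xi_{i,B},\Delta_B\Big\rangle-\lambda\|\Delta_B\|^2\Big]\\
&\le\lambda r^2+\frac1{4\lambda}\sum_B\E\Big\|\sum_i\xi_{i,B}\Big\|^2
\ \le\ \lambda r^2+\frac{ns\|L\|^2}{4\lambda}.
\end{align*}
The infimum over $\lambda$ is $r\sqrt{ns}\,\|L\|$. Lemma \ref{replace}, now with $A=0$ and $X_i=\sigma_iL_\ell(\Sr)f(\cdot,x_i)$, yields
\begin{equation}\label{complexity}
\E_\sigma\sup_T\sum_i\sigma_i\ell(f(w,x_i),y_i)\le r\sqrt{ns}\,L_\ell(\Sr)\|L_\Psi(\Sr)\|.
\end{equation}

\emph{Step 2: a union bound.} Consider the boxes with $\rho_j=r\sqrt{k_j/D}$, where $k_1,\dots,k_D$ are positive integers with sum at most $2D$. They satisfy $\|\rho\|^2\le2r^2$. There are at most $4^D$ of them, since $(k_j)$ is determined by its set of partial sums, a subset of $[2D]$. They cover the ball $\|\Delta\|\le r$: take $k_j=1+\lfloor D\|\Delta_j\|^2/r^2\rfloor$, or $k_j=1$ if $r=0$.

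Apply \eqref{textbook} and \eqref{complexity} to each corresponding $T$, with $\delta'=4^{-D}\delta/2$. With probability at least $1-\delta/2$, the difference $\LD-\Ln$ is at most the supremum in \eqref{bound} throughout the ball. On the event in Assumption \ref{hyp}, Theorem \ref{opt} and Lemma \ref{maxR} give
\[
\|w_\varepsilon-w^{(0)}\|\le R\big(\Ln(w^{(0)}),\Ln(w^{(\infty)})\big)\le r.
\]
The two events hold together with probability at least $1-\delta$, which proves \eqref{bound}.
\end{proof}

\section{Proof of Proposition \ref{lower}}\label{proof lower}

This appendix is not used in the proof of Theorem \ref{gen}. The inputs are divided into $m$ groups. In each group the flow records which points were sampled, then moves toward a codeword that favors those points. A scalar output weight enforces the Uniform-LGI.

\begin{proof}
Let $m>50$, $k=2m$, $d=m$ and $n=m^2$. All implicit constants are independent of $m$.

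\emph{The construction.} Put $t_i=(k+i)/(2k)\in(1/2,1]$. Let $\mathcal D$ be uniform on the $2n$ points $(x,y)=(t_ie_g,0)$ with $i\in[k]$ and $g\in[m]$. The loss is $\ell(u,y)=(u-y)^2$.

Choose unit vectors $\kappa_I\in\{\pm(12m)^{-1/2}\}^{12m}$, indexed by the $4^m$ sets $I\subseteq[k]$, with $\langle\kappa_I,\kappa_{I'}\rangle\le1/2$ for $I\ne I'$. Greedy selection works because, by Hoeffding's inequality, each chosen vector excludes a fraction at most $e^{-3m/2}<4^{-m}$ of the cube. Let $\mathcal N$ be the finite set of unit vectors $N/\|N\|$ with $0\ne N\in\{0,\dots,n\}^k$. For $\nu\in\mathcal N$, write $\kappa_\nu=\kappa_{\operatorname{supp}\nu}$.

Put $\eta=m^{-3}$. Take a smooth $\varphi$ with $\varphi(0)=0$ and $0\le\varphi'\le1$, such that $\varphi'=0$ outside $(\eta,1)$ and $\varphi'=1$ on $[2\eta,1-\eta]$. For $z=(u,v)\in\R^k\times\R^{12m}$ define
\[
G_i(z)=\max_{\nu\in\mathcal N:\ \nu_i>0}\Big[\frac{\langle\nu,u\rangle}m+\langle\kappa_\nu,v\rangle\Big],\qquad
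F_i(z)=\operatorname{clip}(u_i/m)+\varphi(G_i(z))\in[-1,2],
\]
where $\operatorname{clip}$ is the projection onto $[-1,1]$. Fix a smooth $\omega:\R\to[0,1]$, supported in $(-1/2,1/2)$ and equal to $1$ near $0$, and set
\[
H(\zeta,z)=3-\sum_{i=1}^k\omega(\zeta-k-i)\,F_i(\sqrt m\,z/t_i)\in[1,4],\qquad
\Psi(\zeta,z,\beta)=\beta\sqrt{H(\zeta,z)}.
\]
The model is $f(w,x)=\Psi(\alpha^\top x,Wx,\beta)$ with $W\in\R^{14m\times m}$, so $D=14m+2$. It starts from $\alpha=(2k,\dots,2k)$, $W=0$ and $\beta=10$.

\emph{Part 1.} Let $z_g=\sqrt m\,We_g$, and let $N_{g,i}$ count the occurrences of $t_ie_g$ in the sample. For $\alpha$ near its initial value, the loss at $t_ie_g$ is $\beta^2(3-F_i(z_g))$. Thus $\alpha$ does not move, and
\[
\Ln=\beta^2h,\qquad h=3-\frac1n\sum_{g,i}N_{g,i}F_i(z_g)\in[1,4].
\]
Initially $\Ln=300$. In the time variable $\tau=\int_0^t\beta^2$, the flow equations become
\[
\frac{d(\beta^2)}{d\tau}=-4h,\qquad\frac{dz_g}{d\tau}=\frac1m\sum_iN_{g,i}\nabla F_i(z_g).
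\]
In particular, $100-16\tau\le\beta^2\le100-4\tau$, so $\tau\le25$.

Fix a group $g$, with count vector $N=(N_{g,i})_i$ and size $K=\sum_iN_i\le m^2$. If $K=0$, then $\Ln$ does not depend on $z_g$. Otherwise put $\nu=N/\|N\|$, and consider points
\[
z_g=(\lambda\nu,\mu\kappa_\nu),\qquad0<\lambda<m,\quad\mu\ge0.
\]
For every $i$ with $N_i>0$, the maximum defining $G_i$ is attained only at $\nu$, and its value is $\gamma=\lambda/m+\mu$. So $F_i$ is smooth near such a point, with
\[
\nabla F_i(z_g)=\Big(\frac{e_i+\varphi'(\gamma)\nu}m,\ \varphi'(\gamma)\kappa_\nu\Big).
\]
Smoothness and this formula also hold at $z_g=0$, near which $\varphi\circ G_i$ vanishes. The equation for $z_g$ thus reduces to
\begin{equation}\label{ode}
\frac{d\lambda}{d\tau}=\frac{\|N\|+K\varphi'(\gamma)}{m^2}\in[m^{-2},2],\qquad
\frac{d\mu}{d\tau}=\frac Km\varphi'(\gamma),\qquad\lambda(0)=\mu(0)=0.
\end{equation}
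For $0<\tau\le25$, the solution has $0<\lambda\le50<m$ and $\mu\ge0$. It therefore stays where these formulas apply. Hence $\Ln$ is smooth near the resulting path, which is the unique gradient flow. Finally,
\[
\|\nabla\Ln\|\ge|\partial_\beta\Ln|=2|\beta|h\ge2\sqrt{\Ln}.
\]
This gives $\Ln\to0$ and the Uniform-LGI with $c=2$ and $\theta=1/2$. Consequently $r=\sqrt{300}-\sqrt{30}<12$.

\emph{Part 2.} The function $F_i$ is $(2/m)$-Lipschitz in each coordinate of $u$ and $(12m)^{-1/2}$-Lipschitz in each coordinate of $v$. We have $\sqrt m/t_i\le2\sqrt m$, and the bumps in $H$ have disjoint supports. So $H$ is globally $\bigO(1)$-Lipschitz in each variable. On all the boxes in question, $|\beta|\le10+\sqrt2\,r<27$. Since $1\le H\le4$, it follows that $M_\rho$, $L_\ell$ and each of the $14m+2$ entries of $L_\Psi$ are $\bigO(1)$.

\emph{Part 3.} Each group size is binomial with mean $m$. By Chernoff's bound, all group sizes are at least $m/2$ with probability at least $1-me^{-m/8}$. On this event, \eqref{ode} gives
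\[
\frac{d\gamma}{d\tau}\ge\eta+\frac12\varphi'(\gamma)
\]
in every group. Hence $\gamma\ge2\eta$ for $\tau\ge2$, and $\gamma\ge1-\eta$ for $\tau\ge4$. Also $\mu\le1$ at all times, because $\mu\le\gamma$ and $\mu$ stops moving once $\gamma\ge1$.

At $w_\varepsilon$ we have $\beta^2h=30$. Thus $\beta^2\le30$ and $\tau\ge70/16>4$. At a sampled point, therefore,
\[
F_i(z_g)=\lambda\nu_i/m+\varphi(\gamma)=1+\bigO(1/m).
\]
It follows that $h=2+\bigO(1/m)$ and $\beta^2=15+\bigO(1/m)$.

At an unsampled point, $\nu_i=0$. Every vector in the maximum defining $G_i$ then has a support different from that of $\nu$, and so
\[
F_i(z_g)\le\varphi(\lambda/m+\mu/2)\le\frac12+\frac{50}m.
\]
At least half of the $2n$ points are unsampled. For large $m$ we conclude that
\[
\LD(w_\varepsilon)\ge15\Big(\frac12\cdot2+\frac12\cdot\frac52\Big)-\bigO(1/m)=33.75-\bigO(1/m)\ge33.\qedhere
\]
\end{proof}

\end{document}
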